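# The Effective Number of Responses: Exact Lower Bounds for Fitting Separable Multivariate Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

*Abstract:* A separable Gaussian Random Field (GRF) with $p$ responses is observed $N$ times at $n$ locations, and its between-response covariance matrix $\Gamma$ is unknown. For each spectrum of $\Gamma$ we prove a lower bound on the error in the spatial correlation parameters: the data are worth at most $p_{\rm eff}(\Gamma)$ independent responses. When $p$ is proportional to $nN$, we compute this number from the Marchenko–Pastur law and construct one estimator that attains the bound, with the exact constant, for all spectra at once. Over matrices with condition number at most $\kappa$, the minimax mean squared error has order $1/(nN\min\{p,\,nN+p/\kappa\})$ for all $n$, $N$, $p$ and $\kappa$.

## 1. Introduction

Separable multivariate GRFs are used in geostatistics, computer model calibration and multi-task learning. All $p$ responses share one spatial correlation function with parameter $\theta$, and an unstructured matrix $\Gamma$ couples them. Davanloo Tajbakhsh, Aybat and del Castillo (2016) fit this model by Generalized Sparse Precision matrix Selection (GSPS), and argue that a joint fit should outperform $p$ separate fits. Their guarantee does not show such a gain. It has order $\sqrt{\log(np)/N}$, times a factor that grows with $p$ and with the condition number of the covariance matrix. If $\Gamma$ were known, the error would instead decrease like $p^{-1/2}$. We ask how much of that gain is available when $\Gamma$ is unknown.

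Earlier work treats two extremes. The first makes no use of the spectrum of $\Gamma$. McCullagh (2008) showed that the information in the profile likelihood peaks at $p=nN/2$ and vanishes at $p=nN$. He also gave an invariant likelihood whose information does not decrease. For an unstructured spatial factor and the worst $\Gamma$, Franks et al. (2021) proved that, up to logarithms, $\min\{p,nN\}$ responses count. The second extreme pools the responses as if they were independent. Efron (2009) and McCormack and Hoff (2023) showed that this loses efficiency as the eigenvalues of $\Gamma$ spread out. These results do not identify the best possible accuracy for a given spectrum, or under the eigenvalue bounds that the GSPS theory assumes.

We answer both questions. Put $m=nN$. If $p/m\to\gamma$, the number of responses that count satisfies

$$\frac{p_{\rm eff}(\Gamma)}{m}\longrightarrow \gamma(1-\gamma)_+ +\frac{\min\{1,\gamma\}^3}{3}+\frac{4\pi^2}{3}\int_0^\infty x^2f(x)^3\,dx, \tag{1.1}$$

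where $f$ is the Marchenko–Pastur density generated by the spectrum of $\Gamma$. Maximum likelihood can collect only the first term. Our estimator collects all three without knowing the spectrum.

Several tools are borrowed. Integration by parts in the sample eigenvalues is due to Stein (1986). The resulting shrinkage rule is related to the oracle of Ledoit and Péché (2011), and Ledoit and Wolf (2022) smooth it with a kernel similar to ours. The integral in (1.1) is a multiplicative analogue of the free Fisher information of Voiculescu (1993). Nadakuditi and Wu (2023) use the logarithmic energy of a spectrum as a fitting criterion in source separation. Bounding the information in a marginal by choosing a vector field follows Artstein et al. (2004).

Section 2 describes the model and two pilot estimators. Section 3 contains the lower bounds and the estimator that attains them, and Section 4 concludes. Longer proofs are in the appendix.

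### 1.1 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Euclidean, Frobenius and spectral norms, and $\langle X,X'\rangle=\operatorname{Tr}(X^\top X')$. For an $m\times m$ matrix, $X^\circ=X-m^{-1}\operatorname{Tr}(X)I$. Throughout,

$$m=nN\ge2,\qquad k=\min\{m,p\},\qquad K=\max\{m,p\},\qquad \nu=(m-1)(m+2).$$

The positive definite $p\times p$ matrices form $\mathbb S^p_{++}$, and those with condition number at most $\kappa$ form $\mathcal G_\kappa$. We put

$$[\Gamma]=\{aO^\top\Gamma O:\ a>0,\ O\text{ orthogonal}\},\qquad r(\Gamma)=(\operatorname{Tr}\Gamma)^2/\operatorname{Tr}\Gamma^2 .$$

Positive constants $c,C$ depend only on the quantities $\Theta$, $L$ and $\Lambda$ introduced below. We write $a\asymp b$ for $c\le a/b\le C$, and $a\sim b$ for $a/b\to1$.

## 2. Preliminaries: the separable model and two pilot estimators

We observe $N$ independent draws from $\mathcal N(0,R(\theta)\otimes\Gamma)$, where $R(\theta)$ is the $n\times n$ spatial correlation matrix. The parameter set $\Theta\subset\mathbb R^q$ is fixed, compact and convex, with nonempty interior.

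**Assumption 1.** $R$ is twice continuously differentiable on a neighborhood of $\Theta$. On $\Theta$, the spectral norms of $R$, $R^{-1}$, and the first and second partial derivatives of $R$ are at most $L$. Moreover, $\|R(\theta)-R(\theta')\|_F\ge L^{-1}\sqrt n\,\|\theta-\theta'\|$.

This assumption is in force throughout. As an example, take the correlation $\exp(-\sum_a\theta_a(x_a-x_a')^2)$ used in the GSPS experiments, with $\Theta$ inside the open positive orthant. For fixed locations, Assumption 1 amounts to the linear independence condition of Davanloo Tajbakhsh et al. (2016). On growing cubes of the integer lattice it holds with $L$ independent of $n$, so $N=1$ is allowed.

Stack the data in an $m\times p$ matrix $Y$. All our classes of matrices $\Gamma$ are closed under scaling, so we may move a scalar between the Kronecker factors and write

$$Y=A(\theta)^{1/2}Z\,\Gamma^{1/2},\qquad A(\theta)=I_N\otimes R(\theta)/(\det R(\theta))^{1/n},$$

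where $Z$ has independent standard normal entries. Since $\det A=1$, the matrices $H_a=A^{-1/2}(\partial_aA)A^{-1/2}$ have trace zero. Define

$$J(\theta)=\big[\tfrac12\langle H_a,H_b\rangle\big]_{a,b\le q},\qquad v^*=\max_{\theta\in\Theta}\operatorname{Tr}J(\theta)^{-1}.$$

If $\Gamma$ is known up to scale, the information about $\theta$ is $pJ(\theta)$. Since $I_N\otimes R=mA/\operatorname{Tr}A$, Assumption 1 gives $\|A(\theta)-A(\theta')\|_F\asymp\sqrt m\|\theta-\theta'\|$. Thus $cmI\preceq J\preceq CmI$, and $J/m$ is Lipschitz. The minimax risk over a class $\mathcal G$ is

$$\mathcal R(\mathcal G)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta,\ \Gamma\in\mathcal G}\mathbb E\|\hat\theta-\theta\|^2 .$$

We use two standard facts about a Haar orthogonal $m\times m$ matrix $U$. First, for symmetric $B$ and traceless symmetric $H,H'$,

$$\mathbb E\,\langle H,UBU^\top\rangle\langle H',UBU^\top\rangle=2\langle H,H'\rangle\|B^\circ\|_F^2/\nu. \tag{2.1}$$

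This holds because the traceless symmetric matrices form an irreducible representation of dimension $\nu/2$. Second, if $g$ is $\beta$-Lipschitz in Frobenius norm and invariant under sign changes of columns, then

$$\|g(U)-\mathbb Eg(U)\|_{L^j}\le C_j\,\beta/\sqrt m\qquad (j\ge1). \tag{2.2}$$

This is concentration of measure on $SO(m)$; see Meckes (2019, Chapter 5).

Let $Y_s$ consist of the first $s=\min\{p,\lfloor m/2\rfloor\}$ columns of $Y$. The two extremes of Section 1 lead to the estimators

$$\tilde\theta_1\in\arg\min_{\theta'\in\Theta}\log\det\big(Y_s^\top A(\theta')^{-1}Y_s\big),\qquad \tilde\theta_2\in\arg\min_{\theta'\in\Theta}\operatorname{Tr}\big(Y^\top A(\theta')^{-1}Y\big).$$

**Lemma 1.** *For all $\theta$ and $\Gamma$, $\ \mathbb E\|\tilde\theta_1-\theta\|^4\le C(mk)^{-2}$ and $\mathbb E\|\tilde\theta_2-\theta\|^4\le C(m\,r(\Gamma))^{-2}$.*

*Proof.* See the appendix.

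## 3. The effective number of responses

**Definition 1.** Let $W=Z\Gamma Z^\top$ and $D=\mathbb E[ZZ^\top\mid W]$. The effective number of responses is

$$p_{\rm eff}(\Gamma)=\mathbb E\|D^\circ\|_F^2/\nu .$$

It depends only on $m$ and $[\Gamma]$. A standard normal vector $z\in\mathbb R^m$ satisfies $\mathbb E\|(zz^\top)^\circ\|_F^2=\nu$. Hence $\mathbb E\langle D^\circ,W^\circ\rangle=\nu\operatorname{Tr}\Gamma$ and $\mathbb E\|W^\circ\|_F^2=\nu\operatorname{Tr}\Gamma^2$. The Cauchy–Schwarz and Jensen inequalities then give

$$r(\Gamma)\le p_{\rm eff}(\Gamma)\le p. \tag{3.1}$$

**Theorem 1.** *Suppose the ball with center $\theta_0$ and radius $\rho$ lies in $\Theta$. For every $\Gamma\in\mathbb S^p_{++}$ and every estimator $\hat\theta$,*

$$\sup_{\|\theta-\theta_0\|\le\rho,\ \Gamma'\in[\Gamma]}\mathbb E_{\theta,\Gamma'}\|\hat\theta-\theta\|^2\ \ge\ \frac{\operatorname{Tr}J(\theta_0)^{-1}}{(1+C\rho)\,p_{\rm eff}(\Gamma)+C/(m\rho^2)} .$$

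*Proof.* Draw $\Gamma'=O^\top\Gamma O$ with $O$ Haar, so that $Y=A(\theta)^{1/2}X$ with $X=Z\Gamma^{1/2}O$. The score of $(Y,O)$ for $\theta_a$ is $\frac12\langle H_a,ZZ^\top\rangle$. The score of $Y$ is its conditional expectation given $X$. The law of $X$ given $Z$ depends only on $W=XX^\top$, so this score is

$$S_a=\tfrac12\langle H_a,D\rangle. \tag{3.2}$$

The law of $D$ is orthogonally invariant. By (2.1), the Fisher information of $Y$ is therefore exactly $\mathcal I(\theta)=p_{\rm eff}(\Gamma)J(\theta)$.

The model is a compact mixture of smooth Gaussian families, so the van Trees inequality applies (Gill and Levit, 1995). For a smooth compactly supported prior with information matrix $\mathcal I_0$, it bounds the Bayes risk below by $\operatorname{Tr}(\bar{\mathcal I}+\mathcal I_0)^{-1}$, where $\bar{\mathcal I}$ is the prior mean of $\mathcal I$. Rescale a fixed prior to the ball. Then $\mathcal I_0\preceq C(m\rho^2)^{-1}J(\theta_0)$, and $J(\theta)\preceq(1+C\rho)J(\theta_0)$ on the ball. ∎

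**Remark.** The bound holds even for estimators that are told the eigenvalues of $\Gamma$. For estimators invariant under rotation and rescaling of the responses, it holds at each individual $\Gamma$.

We next construct an estimator that attains the bound. Let $\eta=\epsilon\sqrt{k/K}$, with $\epsilon=k^{-1/5}$ unless stated otherwise, and define

$$T(x)=\tanh\frac x2,\qquad V(x)=\frac{\log\big(\sinh^2\frac x2+\eta^2\cosh^2\frac x2\big)}{1+\eta^2},\qquad \varphi=V'=\frac{T}{T^2+\eta^2}.$$

Let $t_1(\theta),\dots,t_k(\theta)$ be the logarithms of the nonzero eigenvalues of $A(\theta)^{-1}YY^\top$. Put

$$T_{ij}=T(t_i-t_j),\qquad h_i=\sum_{j}\varphi(t_i-t_j),\qquad Q_0=\sum_{i<j}\frac{h_i-h_j}{T_{ij}},\qquad Q=Q_0+\sum_{i,j}\varphi'(t_i-t_j),$$

where ties are handled by continuity. The fitting criterion and the estimate of $p_{\rm eff}$ are

$$\mathcal L(\theta)=\frac K2\sum_it_i+\frac12\sum_{i<j}V(t_i-t_j),\qquad \hat p(\theta)=\frac{mp(m-k)+Q}{\nu}. \tag{3.3}$$

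For $p<m$, the first term of $\mathcal L$ is the negative profile loglikelihood. The second term favors values of $\theta$ at which the whitened data have a concentrated spectrum.

> **Algorithm 1.** One-step spectral estimator
>
> **input:** $Y$ and a constant $\Lambda\ge1$. Set $\delta=(mp)^{-1/2}$ and $\lambda=(\log k)^{1/4}$.
>
> 1. Set $\tilde\theta\gets\tilde\theta_1$ if $p\le\Lambda m$, and $\tilde\theta\gets\tilde\theta_2$ otherwise.
> 2. Round $\tilde\theta$ to the nearest point of a fixed maximal $\delta$-separated subset of $\Theta$.
> 3. Set $g\gets(\hat p(\tilde\theta)J(\tilde\theta))^{-1}\nabla\mathcal L(\tilde\theta)$. If $\|g\|>\lambda\delta$, rescale $g$ to length $\lambda\delta$.
>
> **return:** $\hat\theta=\tilde\theta-g$.

**Theorem 2.** *Fix $\Lambda$. Let $\mathcal A=\mathbb S^p_{++}$ if $p\le\Lambda m$, and $\mathcal A=\mathcal G_\Lambda$ otherwise. As $k\to\infty$, uniformly over $\theta\in\Theta$ and $\Gamma\in\mathcal A$, the output of Algorithm 1 satisfies*

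$$\mathbb E\|\hat\theta-\theta\|^2\le(1+o(1))\frac{\operatorname{Tr}J(\theta)^{-1}}{p_{\rm eff}(\Gamma)} .$$

*Moreover, $\mathcal R([\Gamma])\sim v^*/p_{\rm eff}(\Gamma)$ uniformly over $\Gamma\in\mathcal A$.*

*Proof.* See the appendix.

Thus one estimator is asymptotically minimax on every class $[\Gamma]\subset\mathcal A$ simultaneously. It remains to evaluate $p_{\rm eff}$.

Suppose $p/m\to\gamma\in(0,\infty)$, and the empirical spectral distribution of $\Gamma$ converges weakly to a probability measure $\mu$ on $(0,\infty)$. The spectral distribution of $W/m$ then converges in probability to the law whose Stieltjes transform $\mathfrak s(z)$ solves

$$z=-\frac1{\mathfrak s}+\gamma\int\frac{x\,d\mu(x)}{1+x\mathfrak s}. \tag{3.4}$$

This law has mass $(1-\gamma)_+$ at zero and a density $f$ on $(0,\infty)$ (Silverstein and Bai, 1995; Silverstein and Choi, 1995).

**Theorem 3.**

*(i) In the setting of (3.4), the limit (1.1) holds.*

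*(ii) If $\kappa$ is fixed and $p/m\to\infty$, then $p_{\rm eff}(\Gamma)\sim r(\Gamma)$ uniformly over $\mathcal G_\kappa$.*

*(iii) For all $m$, $p$ and $\kappa\ge1$, some $\Gamma\in\mathcal G_\kappa$ has $p_{\rm eff}(\Gamma)\le C\min\{p,\ m+p/\kappa\}$.*

*Proof.* See the appendix.

The last result concerns the information assumed in the GSPS theory, namely bounds on the extreme eigenvalues.

**Theorem 4.** *For all $n$, $N$, $p$ and $\kappa\ge1$,*

$$\mathcal R(\mathcal G_\kappa)\asymp\frac{1}{nN\,\min\{p,\ nN+p/\kappa\}} .$$

*If $\kappa$ is fixed, $m\to\infty$ and $p/m\to\infty$, then*

$$\mathcal R(\mathcal G_\kappa)\sim\frac{(1+\kappa)^2}{4\kappa}\cdot\frac{v^*}{p}.$$

*Proof.* Theorem 1 with a fixed ball gives

$$\mathcal R([\Gamma])\ge c/(m\,p_{\rm eff}(\Gamma)+1). \tag{3.5}$$

The lower bound now follows from Theorem 3(iii). On $\mathcal G_\kappa$, the Kantorovich inequality gives $r(\Gamma)\ge4\kappa p/(1+\kappa)^2\ge p/\kappa$. By Lemma 1, one of the two pilots has risk at most $C/(m\max\{k,p/\kappa\})$, which matches the lower bound.

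For the second claim, Theorem 2 with $\Lambda=\kappa$ and Theorem 3(ii) give $\mathcal R(\mathcal G_\kappa)\sim v^*/\inf_{\mathcal G_\kappa}r$. The Kantorovich bound is asymptotically attained when $\lfloor p/(1+\kappa)\rfloor$ eigenvalues equal $\kappa$ and the rest equal one. ∎

**3.1. Connection to GSPS and maximum likelihood.** Theorem 4 shows how far the GSPS guarantee can be improved by any method. Up to constants, a small root mean squared error $\varepsilon$ is achievable if and only if

$$nN\ \gtrsim\ \max\Big\{\frac1{p\varepsilon^2},\ \min\Big\{\frac{\kappa}{p\varepsilon^2},\ \frac1\varepsilon\Big\}\Big\}.$$

There are three regimes. The risk falls like $1/p$ until $p$ reaches $nN$. It then stays at order $(nN)^{-2}$ throughout $nN\le p\le\kappa nN$. Beyond that it falls again, like $\kappa/(nNp)$. A procedure whose risk does not depend on $\Gamma$ never leaves the plateau.

For $p<m$, the maximum likelihood estimator depends only on the column space of $Y$. The information in that space is $mp(m-p)J/\nu$ (McCullagh, 2008). By the van Trees argument of Theorem 1, maximum likelihood is limited to the first term of (1.1), so Algorithm 1 has strictly smaller limiting maximal risk at every limiting spectrum. For example, let $\Gamma=I$ and $p=0.9m$. Then $p_{\rm eff}=p$ by (3.1), and Algorithm 1 loses nothing by not knowing $\Gamma$. The maximal risk of maximum likelihood is asymptotically at least ten times larger.

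**3.2. Computational complexity.** Like the second stage of GSPS, each pilot is a $q$-dimensional minimization that need not be convex. Step 3 requires a factorization of $R(\tilde\theta)$ and one singular value decomposition of an $m\times p$ matrix. For fixed $q$ it costs $O(n^3+mnp+mpk)$ operations. No $np\times np$ matrix is formed.

## 4. Conclusions and future research

The accuracy attainable for the spatial parameters of a separable GRF depends on the unknown between-response covariance through one number, $p_{\rm eff}(\Gamma)$. We evaluated this number, showed that the corresponding bound can be attained adaptively, and found its worst case under a condition number bound.

Two cases remain open. When $p/m$ and $\kappa$ both diverge, Theorem 4 gives the order of the risk but not its constant. Assumption 1 also excludes infill asymptotics, where $R(\theta)$ becomes ill conditioned.

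## 5. Appendix

### Proof of Lemma 1

Write $A(\theta)^{1/2}A(\theta')^{-1}A(\theta)^{1/2}=e^G$. Then $\operatorname{Tr}G=0$, $\|G\|_2\le C$ and $\|G\|_F^2\ge cm\|\theta'-\theta\|^2$.

Up to a term free of $\theta'$, the first criterion is $F_1(\theta')=\log\det(U_s^\top e^GU_s)$, where $U_s$ consists of $s$ columns of a Haar matrix. Let $M_x=U_s^\top e^{xG}U_s$ and $g(x)=\log\det M_x$. Let $\Pi_x$ be the projector onto the range of $e^{xG/2}U_s$. For $0\le x\le1$,

$$g''(x)=\|(I-\Pi_x)G\Pi_x\|_F^2=\min_{\Xi}\big\|e^{xG/2}(GU_s-U_s\Xi)M_x^{-1/2}\big\|_F^2\ge e^{-2\|G\|_2}g''(0).$$

We have $g(0)=\mathbb Eg'(0)=0$, and (2.1) gives $\mathbb Eg''(0)=s(m-s)\|G\|_F^2/\nu$. Hence

$$\mathbb EF_1(\theta')-\mathbb EF_1(\theta)\ge cs\|\theta'-\theta\|^2 .$$

The first and second partial derivatives of $F_1$ are sums of traces of products of $s\times s$ matrices. Each factor has bounded spectral norm and is $C$-Lipschitz in $U$, so these derivatives are $C\sqrt s$-Lipschitz in $U$. By (2.2), their centered $L^j$ norms are at most $C_j\sqrt{s/m}$.

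The second criterion is $F_2(\theta')=\operatorname{Tr}(e^GW)$. It satisfies

$$\mathbb EF_2(\theta')-\mathbb EF_2(\theta)=(\operatorname{Tr}e^G-m)\operatorname{Tr}\Gamma\ge cm\operatorname{Tr}\Gamma\,\|\theta'-\theta\|^2 .$$

Its first and second derivatives are Gaussian quadratic forms with centered $L^j$ norms at most $C_j\sqrt{m\operatorname{Tr}\Gamma^2}$.

For either criterion $F$, let $b$ be the coefficient of $\|\theta'-\theta\|^2$ above. Since $F(\tilde\theta)\le F(\theta)$,

$$b\,\|\tilde\theta-\theta\|\le\sup_\Theta\|\nabla(F-\mathbb EF)\|.$$

Apply Morrey's inequality $\sup_\Theta|u|^j\le C\int_\Theta(|u|^j+\|\nabla u\|^j)$, with $j=q+4$, to each component of $\nabla(F-\mathbb EF)$. Taking expectations and using $s\ge k/3$ proves both bounds. ∎

### Three lemmas on the spectrum

Write $W=\sum_{i\le k}\ell_iu_iu_i^\top$ with $\ell_1>\dots>\ell_k>0$, where $U=[u_1,\dots,u_m]$ is Haar and independent of $\ell$. At the true parameter, $t_i=\log\ell_i$ and $T_{ij}=(\ell_i-\ell_j)/(\ell_i+\ell_j)$.

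**Lemma 2.** *We have $D=\sum_{i\le k}d_i(t)u_iu_i^\top$, where the $d_i$ are smooth, positive, and satisfy*

$$\partial d_i/\partial t_i\le d_i,\qquad (d_i-d_j)/T_{ij}\le d_i+d_j. \tag{5.1}$$

*Put $\psi_i=d_i-K$. If $g(t)\in\mathbb R^k$ is smooth, and $g$ and its gradient are bounded by polynomials in $\ell$, then*

$$\mathbb E\langle\psi,g\rangle=\mathbb E\Big[2\sum_i\frac{\partial g_i}{\partial t_i}+\sum_{i<j}\frac{g_i-g_j}{T_{ij}}\Big]. \tag{5.2}$$

*Moreover, $\mathbb E\|d\|^2\le3kK^2$, $\ \mathbb E\|\psi\|^2\le2k^2K$, and*

$$\big|\nu\,p_{\rm eff}-mp(m-k)-\mathbb E\|\psi\|^2\big|\le2p. \tag{5.3}$$

*Proof.* Take $X=Z\Gamma^{1/2}O=\sum_i\sqrt{\ell_i}\,u_iv_i^\top$ as in Theorem 1. Its density is proportional to

$$\Phi(\ell)=\int\exp\Big(-\frac12\sum_i\ell_i\,o_i^\top\Gamma^{-1}o_i\Big)\,do,$$

where the integral is over orthonormal $k$-frames in $\mathbb R^p$. Given $X$, the frame $o_i=Ov_i$ has density proportional to the integrand. In $ZZ^\top=XO^\top\Gamma^{-1}OX^\top$, the terms with $i\ne j$ have conditional mean zero by sign symmetry. Thus $d_i=\ell_i\phi_i$, where $\phi=-2\nabla_\ell\log\Phi$.

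The function $\log\Phi$ is convex and symmetric, with bounded first and second derivatives. Therefore $\partial\phi_i/\partial\ell_i\le0$ and $(\phi_i-\phi_j)(\ell_i-\ell_j)\le0$. This proves (5.1), because

$$\frac{d_i-d_j}{T_{ij}}=d_i+d_j+2\ell_i\ell_j\frac{\phi_i-\phi_j}{\ell_i-\ell_j}.$$

The density of $t$ is proportional to $\Phi(\ell)\prod_i\ell_i^{(K-k+1)/2}\prod_{i<j}(\ell_i-\ell_j)$. It vanishes at ties and decays exponentially at infinity. Twice its logarithmic derivative in $t_i$ is $-\psi_i+\sum_{j\ne i}1/T_{ij}$. Integration by parts gives (5.2).

Finally, $\mathbb E\sum_i d_i=mp=kK$ and $\mathbb E\|d\|^2\le\mathbb E\|ZZ^\top\|_F^2=kK(k+K+1)$. Hence $\mathbb E\|\psi\|^2=\mathbb E\|d\|^2-kK^2\le kK(k+1)$. For (5.3), use

$$\nu p_{\rm eff}=\mathbb E\|d\|^2-mp^2-\operatorname{Var}(\operatorname{Tr}D)/m,$$

together with $\operatorname{Var}(\operatorname{Tr}D)\le2mp$ and $kK^2-mp^2=mp(m-k)$. ∎

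The next lemma is deterministic.

**Lemma 3.** *Let $0<\eta\le\frac12$ and $w_i=\sum_j\eta^2/(\eta^2+T_{ij}^2)$. Then $Q\ge Q_0$, $\ Q\ge\|h\|^2$, and $8\eta^2Q\ge\|w\|^2$.*

*Proof.* Let $\zeta_j=(\eta+\mathrm i)\ell_j$ and

$$M_{ij}=\frac{\sqrt{1-T_{ij}^2}}{\eta+\mathrm iT_{ij}}=2\sqrt{\ell_i\ell_j}\int_0^\infty e^{-x\zeta_i}\,\overline{e^{-x\zeta_j}}\,dx .$$

The matrix $M$ is Hermitian positive semidefinite. Since $\varphi'(t_i-t_j)=\frac12\operatorname{Re}\,(M_{ij})^2$, the Schur product theorem gives $Q\ge Q_0$.

For an ordered triple $(i,j,l)$, with repetitions allowed, put $x=T_{ij}$, $y=T_{jl}$, $z=T_{li}$, and

$$\tau=xyz,\qquad\sigma=-(xy+yz+zx),\qquad\Delta=(\eta^2+x^2)(\eta^2+y^2)(\eta^2+z^2).$$

The addition formula for $\tanh$ gives $x+y+z=-\tau$. It follows that

$$x^2+y^2+z^2=\tau^2+2\sigma,\qquad \sqrt{(1-x^2)(1-y^2)(1-z^2)}=1-\sigma,$$

so $0\le\sigma<1$. Summing over the six permutations of $x,y,z$, we also get $\sum x^2y=\tau(\sigma-3)$ and $\sum x^3y^2=\tau(\sigma-\sigma^2-2\tau^2)$.

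Now write

$$Q=\sum_{i,j,l}\frac{\varphi(t_i-t_l)-\varphi(t_j-t_l)}{2\,T(t_i-t_j)}, \tag{5.4}$$

where terms with $i=j$ are defined by continuity. Expand $\|h\|^2$, $\|w\|^2$ and $\operatorname{Tr}(M^2\bar M)$ as sums over triples too. Averaging each summand over cyclic shifts of $(i,j,l)$, and taking real parts, gives

$$Q=\sum_{i,j,l}\frac{\eta^4(3-\sigma)+\eta^2(\sigma+\sigma^2)+2(1+\eta^2)\tau^2}{6\Delta},\qquad \|h\|^2=\sum_{i,j,l}\frac{\tau^2+\eta^2\sigma}{3\Delta}, \tag{5.5}$$

$$\|w\|^2=\sum_{i,j,l}\frac{\eta^4(3\eta^2+\tau^2+2\sigma)}{3\Delta},\qquad \operatorname{Tr}(M^2\bar M)=\sum_{i,j,l}\frac{\eta(1-\sigma)(3\eta^2-\sigma)}{3\Delta}.$$

Comparing numerators shows that $8\eta^2Q\ge\|w\|^2$ and that

$$Q=(1+\eta^2)\|h\|^2+\tfrac\eta2\operatorname{Tr}(M^2\bar M).$$

The trace is nonnegative because $M^2$ and $\bar M$ are positive semidefinite. ∎

**Lemma 4.** *For every $\Gamma\in\mathbb S^p_{++}$ and $k^{-1/2}\le\epsilon\le\frac12$,*

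$$\mathbb E\|\psi-h\|^2\le13\,\epsilon k^2K,\qquad \big\|Q-\mathbb E\|\psi\|^2\big\|_{L^2}\le C\big(\epsilon^{1/2}+k^{-1/2}\epsilon^{-2}\big)k^2K .$$

*Proof.* Note that $k/\eta^2\le kK$ and $\varphi'(0)=1/(2\eta^2)$. Taking $g=h$ in (5.2) gives

$$\mathbb E\langle\psi,h\rangle=\mathbb E[2Q-Q_0]-k/\eta^2\ge\mathbb EQ-kK. \tag{5.6}$$

Since $2\langle\psi,h\rangle\le\|\psi\|^2+Q$, we obtain $\mathbb EQ\le4k^2K$. Lemma 3 then gives $\mathbb E\|w\|^2\le32\epsilon^2k^3$.

Next take $g=\psi$ in (5.2), and subtract $\langle\psi,h\rangle=\sum_{i<j}(d_i-d_j)\varphi(t_i-t_j)$. By (5.1) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\mathbb E\langle\psi,\psi-h\rangle&=\mathbb E\Big[2\sum_i\frac{\partial d_i}{\partial t_i}+\sum_{i<j}\frac{d_i-d_j}{T_{ij}}\cdot\frac{\eta^2}{\eta^2+T_{ij}^2}\Big]\\&\le2kK+\mathbb E\langle d,w\rangle\le2kK+10\epsilon k^2K .\end{aligned}$$

Combining this with (5.6) yields

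$$\mathbb E\|\psi-h\|^2+\mathbb E(Q-\|h\|^2)\le3kK+10\epsilon k^2K\le13\epsilon k^2K .$$

Both terms on the left are nonnegative. This proves the first claim, and also $|\mathbb EQ-\mathbb E\|\psi\|^2|\le C\epsilon^{1/2}k^2K$.

It remains to bound $\operatorname{Var}Q$. We have $|\varphi|\le1/(2\eta)$ and $|\varphi'|\le1/(2\eta^2)$, so the summand in (5.4) is bounded by $C/\eta^2$. It is a rational function of bounded degree in each of $\ell_i,\ell_j,\ell_l$. Its total variation in each variable is therefore at most $C/\eta^2$.

We may take $\Gamma$ diagonal. Then $Z\Gamma^{1/2}$ consists of $k$ independent rows or of $k$ independent columns. Resampling one of them is a rank-one change, which moves the counting function of the $t_i$ by at most one. Integrating by parts in each of the three variables shows that $Q$ changes by at most $Ck^2/\eta^2$. The Efron–Stein inequality gives $\operatorname{Var}Q\le Ck^5/\eta^4=Ck^3K^2/\epsilon^4$. ∎

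### Proof of Theorem 2

Take $k$ large. By Lemma 1, the rounded pilot satisfies $\mathbb E\|\tilde\theta-\theta\|^4\le C\delta^4$ on $\mathcal A$. Comparing with (3.5) shows that $p_{\rm eff}\ge cp$ on $\mathcal A$. Hence the eigenvalues of $\mathcal I(\theta)=p_{\rm eff}J(\theta)$ are of order $\delta^{-2}$.

*Step 1: estimates at the true parameter.* With $S$ as in (3.2), we claim that

$$\delta\,\|\nabla\mathcal L+S\|_{L^2}+\delta^2\|\hat pJ-\mathcal I\|_{L^2}+\delta^2\|\nabla^2\mathcal L-\mathcal I\|_{L^2}\le Ck^{-1/10}. \tag{5.7}$$

The bound on the middle term follows from (5.3), Lemma 4 and $k^2K/\nu\le p$.

The function $\mathcal L$ is twice continuously differentiable. Indeed, it is a linear combination of logarithms of positive symmetric polynomials in the nonzero eigenvalues of $A^{-1}YY^\top$. For a unit vector $v$, write

$$A(\theta+xv)=A^{1/2}\exp\big(xH+\tfrac12x^2H'+o(x^2)\big)A^{1/2},$$

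where $H=\sum_av_aH_a$ and $H'$ are traceless with bounded spectral norm. Write $H_{ij}=u_i^\top Hu_j$, and similarly for $H'$. Put $\ell_j=0$ for $j>k$. Second-order eigenvalue perturbation gives, at $x=0$,

$$\frac{dt_i}{dx}=-H_{ii},\qquad\frac{d^2t_i}{dx^2}=-H'_{ii}+\sum_{j\le m,\ j\ne i}\frac{\ell_i+\ell_j}{\ell_i-\ell_j}H_{ij}^2 .$$

Thus $v^\top(\nabla\mathcal L+S)=\frac12\sum_i(\psi_i-h_i)H_{ii}$. By (2.1) and Lemma 4, its second moment is at most $C\epsilon mp$. This bounds the first term of (5.7).

For the Hessian,

$$\begin{aligned}2v^\top\nabla^2\mathcal L\,v={}&\sum_{i<j\le k}\Big[\frac{h_i-h_j}{T_{ij}}H_{ij}^2+\varphi'(t_i-t_j)(H_{ii}-H_{jj})^2\Big]\\&+\sum_{i\le k}(K+h_i)\Big[\sum_{j>k}H_{ij}^2-H'_{ii}\Big].\end{aligned} \tag{5.8}$$

For $i\ne j$, (2.1) gives $\mathbb EH_{ij}^2=\|H\|_F^2/\nu$ and $\mathbb E(H_{ii}-H_{jj})^2=4\|H\|_F^2/\nu$. Also $\mathbb EH'_{ii}=0$ and $\sum_ih_i=0$. Therefore

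$$\mathbb E[\nabla^2\mathcal L\mid t]=\frac{Q_0+4\sum_{i<j}\varphi'(t_i-t_j)+mp(m-k)}{\nu}\,J=\big(\hat p+O(pk^{-3/5})\big)J,$$

where we used $\sum_{i,j}|\varphi'(t_i-t_j)|\le kK/\epsilon^2$.

Given $t$, the right side of (5.8) is a quadratic form in $U^\top HU$ plus a linear form in $U^\top H'U$. The quadratic form has norm at most $Ck/\eta^2=CK/\epsilon^2$. The linear form has norm at most $C\sqrt kK/\epsilon^2$. Since $\|H\|_F\le C\sqrt m$, the whole expression is $C\sqrt mK/\epsilon^2$-Lipschitz in $U$. By (2.2), its conditional standard deviation is at most $CK/\epsilon^2=Cmp\,k^{-3/5}$. This proves (5.7).

*Step 2: nearby parameters.* We follow Le Cam's discretization argument (van der Vaart, 1998, Section 5.7). Fix $\Gamma$ and a nonrandom $\theta'\in\Theta$ with $\|\theta'-\theta\|\le\lambda\delta$. With $E=A(\theta')^{-1/2}A(\theta)A(\theta')^{-1/2}-I$,

$$\mathbb E_{\theta'}(dP_\theta/dP_{\theta'})^2=\det(I-E^2)^{-p/2}\le e^{C\lambda^2}=k^{o(1)} .$$

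Apply (5.7) at $\theta'$, the Cauchy–Schwarz inequality, and the Lipschitz property of $J/m$. Writing $\mathcal I=\mathcal I(\theta)$ from now on, we get

$$\mathbb E_\theta\|\nabla^2\mathcal L(\theta')-\mathcal I\|_2+\mathbb E_\theta\|\hat p(\theta')J(\theta')-\mathcal I\|_2\le k^{-1/11}\delta^{-2}.$$

Integrating the Hessian along the segment from $\theta$ to $\theta'$ gives

$$\nabla\mathcal L(\theta')=-S+\mathcal I\,(\theta'-\theta)+\xi(\theta'),\qquad\mathbb E_\theta\|\xi(\theta')\|\le C\lambda k^{-1/11}\delta^{-1}.$$

At most $C\lambda^q$ rounding points lie within $\lambda\delta$ of $\theta$. Let $\mathcal E$ be the event that $\|\xi\|\le k^{-1/22}\delta^{-1}$ and $\|\hat pJ-\mathcal I\|_2\le k^{-1/22}\delta^{-2}$ at all of them. Markov's inequality gives $P_\theta(\mathcal E^c)\le C\lambda^{q+1}k^{-1/22}$.

*Step 3: the risk.* There are three cases.

- Suppose $\|\tilde\theta-\theta\|\le\lambda\delta$ and $\mathcal E$ occurs. Before rescaling, the update is
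$$\tilde\theta-g=\theta+\mathcal I^{-1}S+O\big(k^{-1/22}(\lambda\delta+\delta^2\|S\|)\big).$$
Rescaling projects it onto a ball containing $\theta$, so it cannot increase the error.
- Suppose $\|\tilde\theta-\theta\|\le\lambda\delta$ and $\mathcal E$ fails. The error is at most $2\lambda\delta$, so this case contributes $o(\delta^2)$ to the risk.
- Suppose $\|\tilde\theta-\theta\|>\lambda\delta$. The error is at most $2\|\tilde\theta-\theta\|$. By the fourth moment bound, this case contributes at most $C\delta^2/\lambda^2$.

Since $\mathbb E\|\mathcal I^{-1}S\|^2=\operatorname{Tr}\mathcal I^{-1}\asymp\delta^2$, the upper bound follows.

For the matching lower bound, use Theorem 1 with $\rho=(mp)^{-1/3}$. By convexity of $\Theta$, the center $\theta_0$ can be taken within $C\rho$ of a maximizer of $\operatorname{Tr}J^{-1}$. ∎

### Proof of Theorem 3

*Part (i).* The imaginary part of (3.4) gives $\gamma\int|x\mathfrak s/(1+x\mathfrak s)|^2d\mu\le1$. By Cauchy–Schwarz, $|1+z\mathfrak s|\le\sqrt\gamma$. Now $1+z\mathfrak s$ is the Stieltjes transform of $xf(x)\,dx$, so $g(t)=e^tf(e^t)$ is bounded by $\sqrt\gamma/\pi$. Its integral is $\min\{1,\gamma\}=\lim k/m$. Hence the empirical measure that puts mass $1/m$ at each $t_i-\log m$ converges weakly in probability to $g(t)\,dt$.

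Fix a small $\eta$. The summand of $\|h\|^2$ in (5.5) is bounded, continuous and translation invariant, so

$$\frac{\mathbb E\|h\|^2}{m^3}\longrightarrow\frac13\iiint\frac{\tau^2+\eta^2\sigma}{\Delta}\,g(t)g(t')g(t'')\,dt\,dt'\,dt''. \tag{5.9}$$

Now let $\eta\downarrow0$. Almost everywhere $\tau^2/\Delta\uparrow1$, so this part of (5.9) tends to $\frac13\min\{1,\gamma\}^3$.

Consider the remaining part $\eta^2\sigma/\Delta$. On triples of diameter greater than one, two of the three distances exceed $\frac12$. There $\eta^2\sigma/\Delta$ is uniformly bounded and tends to zero almost everywhere, so these triples contribute nothing in the limit.

On the other triples, substitute $t'=t-2\eta a$ and $t''=t'-2\eta b$. Including the Jacobian $4\eta^2$, the kernel converges to

$$\frac{4(a^2+ab+b^2)}{(1+a^2)(1+b^2)(1+(a+b)^2)} .$$

It is dominated by a constant multiple of this limit, because $2\sigma\le x^2+y^2+z^2$ and $|T(u)|\asymp|u|$ for $|u|\le1$.

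To integrate the limit, write its numerator as $2[(1+a^2)+(1+b^2)+(1+(a+b)^2)]-6$. The convolution formula for Cauchy densities gives

$$\iint\frac{da\,db}{(1+a^2)(1+b^2)(1+(a+b)^2)}=\int\frac{2\pi\,du}{(1+u^2)(4+u^2)}=\frac{\pi^2}3 .$$

The limiting kernel therefore has integral $6\pi^2-2\pi^2=4\pi^2$. Translation is continuous in $L^3$, so $\int g(t)g(t')g(t'')\,dt\to\int g^3$ boundedly for each $(a,b)$. Thus the right side of (5.9) tends to

$$\tfrac13\min\{1,\gamma\}^3+\tfrac{4\pi^2}3\int g^3,\qquad\text{where }\int g^3=\int_0^\infty x^2f(x)^3\,dx .$$

By Lemma 4, $\limsup_m m^{-3}\big|\mathbb E\|h\|^2-\mathbb E\|\psi\|^2\big|$ tends to zero with $\eta$. So $\mathbb E\|\psi\|^2/m^3$ has the same limit, and (5.3) gives (1.1).

*An upper bound for parts (ii) and (iii).* Let $p\ge50m$. Put

$$B=Z\Gamma,\qquad B^+=B^\top(BB^\top)^{-1},\qquad\Pi=B^+B .$$

Fix a traceless symmetric $H$ with $\|H\|_F=1$, and consider the vector fields $F_0(Z)=HZ$ and $F(Z)=HZ\Pi$. Since $\Pi\Gamma Z^\top=\Gamma Z^\top$, the derivative of $W=Z\Gamma Z^\top$ is the same along both fields.

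Let $\operatorname{div}^*F=\langle Z,F\rangle-\operatorname{div}F$. Gaussian integration by parts against smooth test functions of $W$ gives

$$\mathbb E[\operatorname{div}^*F\mid W]=\mathbb E[\operatorname{div}^*F_0\mid W]=\langle H,D\rangle .$$

By (2.1), Jensen's inequality and the standard bound for the Gaussian divergence,

$$2p_{\rm eff}\le\mathbb E(\operatorname{div}^*F)^2\le\mathbb E\|F\|_F^2+\mathbb E\|\nabla F\|_{HS}^2, \tag{5.10}$$

where $HS$ denotes the Hilbert–Schmidt norm. These steps are valid whenever the right side is finite. Indeed, $F$ is smooth off an algebraic set of codimension at least two, so it then lies in the Gaussian Sobolev space.

The derivative of $F$ in direction $E$ is

$$HE\Pi+HZB^+E\,\Gamma(I-\Pi)+HZ(I-\Pi)\Gamma\,E^\top(B^+)^\top. \tag{5.11}$$

Write $r=r(\Gamma)$ and

$$\alpha_1=\frac{\|W\|_2}{\operatorname{Tr}\Gamma},\qquad\alpha_2=\|(BB^\top)^{-1}\|_2\operatorname{Tr}\Gamma^2,\qquad\alpha_3=\frac{\|BB^\top\|_2}{\operatorname{Tr}\Gamma^2},\qquad\omega=\frac{m\|\Gamma\|_2^2}{\operatorname{Tr}\Gamma^2}.$$

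Since $ZB^+=W(BB^\top)^{-1}$, we have

$$\|Z\Pi\|_2\le\alpha_1\sqrt{\alpha_2r},\qquad\|ZB^+\|_2\|\Gamma\|_F\le\alpha_1\alpha_2\sqrt r,\qquad\|B^+\|_F^2\le\frac{m\alpha_2}{\operatorname{Tr}\Gamma^2}.$$

The maps $E\mapsto M_1EM_2$ and $E\mapsto M_1E^\top M_2$ have Hilbert–Schmidt norm $\|M_1\|_F\|M_2\|_F$. The three terms of (5.11) therefore have norms at most $\sqrt m$, $\ \alpha_1\alpha_2\sqrt r$, and $\sqrt{\alpha_2\alpha_3m}+\alpha_1\alpha_2\sqrt{r\omega}$. Hence

$$2p_{\rm eff}\le\mathbb E\Big[\alpha_1^2\alpha_2r+\Big(\alpha_1\alpha_2\sqrt r\,(1+\sqrt\omega)+\sqrt m\,(1+\sqrt{\alpha_2\alpha_3})\Big)^2\Big]. \tag{5.12}$$

Two standard Gaussian estimates control the $\alpha_i$. First, for $M\succeq0$, Bernstein's inequality and a net on the sphere show that $\|ZMZ^\top-(\operatorname{Tr}M)I\|_2$ has $L^j$ norm at most $C_j(\sqrt m\|M\|_F+m\|M\|_2)$. So if $\omega\le1$, both $W/\operatorname{Tr}\Gamma$ and $BB^\top/\operatorname{Tr}\Gamma^2$ are within $C_j\sqrt\omega$ of $I$ in $L^j$.

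Second, for an $m\times s$ standard Gaussian matrix $G$ with $s\ge m+4$, and for $x\ge1$,

$$P\Big(\|G^+\|_2\ge\frac{e\sqrt s}{s-m+1}\,x\Big)\le x^{-(s-m+1)}$$

(Halko et al., 2011, Proposition 10.4). For $s\ge50m$, it follows that $\|(GG^\top/s)^{-1}\|_2$ has bounded sixteenth moment.

*Part (ii).* Here $\omega\le\kappa^2m/p\to0$ and $m/r\to0$, so each $\alpha_i\to1$ in probability, uniformly over $\mathcal G_\kappa$. The bound $\alpha_2\le\kappa^2\|(ZZ^\top/p)^{-1}\|_2$ and the moment estimates give uniform integrability. Thus (5.12) yields $p_{\rm eff}\le(1+o(1))r$. The reverse inequality is (3.1).

*Part (iii).* Let $s=\lceil\max\{50m,\,p/\kappa\}\rceil$. If $s>p$, the claim follows from $p_{\rm eff}\le p$. Otherwise, let $\Gamma$ be diagonal with $s$ entries equal to $\kappa$ and the rest equal to one. Then

$$\operatorname{Tr}\Gamma\le2s\kappa,\qquad s\kappa^2\le\operatorname{Tr}\Gamma^2\le2s\kappa^2,$$

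so $r\le4s$ and $\omega\le1$. If $G$ consists of the corresponding $s$ columns of $Z$, then $BB^\top\succeq\kappa^2GG^\top$. Hence $\alpha_2\le2\|(GG^\top/s)^{-1}\|_2$. All moments of the $\alpha_i$ needed in (5.12) are bounded by absolute constants, and so $p_{\rm eff}\le Cs\le C\min\{p,\ m+p/\kappa\}$. ∎
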